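# Superlinear Variance in Zero-sum Random Games on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players alternately move a token along an acyclic directed graph whose vertices carry i.i.d. payoffs in $[0,1]$. Attia, Lichev, Mitsche, Saona and Ziliotto bounded the probability that the $n$-stage value $V_n$ deviates by $t$ in terms of a transient speed $h(n)$. For every small $t$, we construct a weakly transitive game with Bernoulli payoffs that attains their exponent $t^2n^2/h(n)$, for all large $n$, up to a power of $\log(1/t)$. We also consider graphs in which $O(r^D)$ states are reachable in $r$ steps, where $1<D\le 2$. There, the largest possible variance of $nV_n$ is $n^{2D/(D+1)}$ up to a power of $\log n$, so it can reach $n^{4/3-o(1)}$. The weakly transitive examples depend on $t$ or on $n$, with uniform bounds on degrees and expansion. If weak transitivity is not required, a single game attains the variance bound along a subsequence.

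## 1 Introduction

*Directed games* were defined by Attia, Lichev, Mitsche, Saona and Ziliotto [3], following the percolation games of Garnier and Ziliotto [10]. The vertices of an acyclic directed graph receive i.i.d. payoffs, which both players see in advance. The players take turns to push a token along an edge. Player 1 maximizes the average payoff of the first $n$ visited vertices, Player 2 minimizes it, and $V_n$ is the resulting value. Under assumptions of transitivity and slow growth, Theorem 1 in [3] shows that $V_n$ concentrates around a constant. The bound involves a *transient speed* $h(n)$, which counts the sets, each visited at most once, that are used to cover the states reachable in $n$ steps. It corresponds to a variance of order $h(n)$ for the total payoff $nV_n$.

There are several reasons to suspect that $h(n)$ could always be replaced by $n$. First, a play collects only $n$ payoffs. When only one player has choices, the Efron–Stein inequality gives $\operatorname{Var}(nV_n)\le n$ on every graph. This is the analogue of Kesten's bound in first-passage percolation [11], where the variance may even be sublinear [4]. Second, $nV_n$ is a $\sqrt n$-Lipschitz function of the payoffs in the Euclidean norm. For uniform payoffs, the Poincaré inequality therefore gives a linear variance bound on every graph, even with two players. Finally, the results for regular trees [2, 3, 6] point to strong concentration. For instance, Angel, Ray and Spinka [2] proved that the total payoff is tight for symmetric $\pm1$ payoffs.

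In this paper, we show that the suspicion is wrong. On the one hand, we construct games that satisfy all the assumptions of Theorem 1 in [3] and attain its exponent up to a logarithmic factor, with $h(n)/n$ arbitrarily large. To our knowledge, they give the first examples of superlinear variance in this model. On the other hand, we prove a concentration inequality that assumes only polynomial expansion. Up to logarithmic factors, it matches the examples when the expansion is at most quadratic.

## 2 Preliminaries

We use the terminology of [3], and number its statements as in the arXiv version. A *directed game* is played on an acyclic directed graph $\Gamma$ of bounded degrees, with a countably infinite vertex set $Z$ and no vertex of out-degree 0. The payoffs $(G_z)_{z\in Z}$ are i.i.d. and, throughout the paper, lie in $[0,1]$. From an initial state $z_0$, the players alternately choose the vertices of a directed path $z_0,z_1,\dots$, with Player 1 moving first. We write $V_n=V_n(z_0)$ for the value of the perfect-information game with payoff $\frac1n\sum_{i=1}^nG_{z_i}$.

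Let $Z^{(r)}(z)$ be the set of states reachable from $z$ in at most $r$ steps.

**Definition 1.** The graph $\Gamma$ has *$(A,D)$-expansion* if $|Z^{(r)}(z)|\le Ar^D$ for all $z\in Z$ and all integers $r\ge1$.

### 2.1 Weakly transitive and transient games

Two states are *equivalent* if their descendants induce isomorphic directed graphs. The graph is *weakly transitive* if there are a state $z^*$ and an integer $M$ such that, from any initial state, either player can force a visit to a state equivalent to $z^*$ at an even stage not exceeding $M$. We need only the one-dimensional case of *oriented* games: $Z=\mathbb Z$, all edges point to the right, and some nonzero translation is an automorphism.

A partition $(Z_i(z))_{i\ge0}$ of $Z$ is *adapted* if $Z_0(z)=\{z\}$ and no path from $z$ meets a part twice. Given such a partition for every $z$, the *transient speed* $h(n)$ is the least integer such that $Z^{(n)}(z)\subseteq\bigcup_{i\le h(n)}Z_i(z)$ for all $z$. The family is *$\delta$-adapted*, and the game is *$\delta$-transient*, if some sequence $(\varepsilon_n)$ satisfies
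$$\varepsilon_n+\exp\Big(-\frac{\varepsilon_n^2n^2}{2h(n)}\Big)\max_z|Z^{(2n)}(z)|=O(n^{-\delta}).$$

Lemma 3 in [3] states that
$$\mathbb P(|V_n-\mathbb E[V_n]|\ge t)\le2\exp\Big(-\frac{t^2n^2}{2h(n)}\Big).\tag{1}$$
For a weakly transitive game with a $\delta$-adapted family, Theorem 1 in [3] provides constants $v_\infty$ and $K$ such that
$$\mathbb P(|V_n-v_\infty|\ge t+Kn^{-\delta})\le2\exp\Big(-\frac{t^2n^2}{2h(n)}\Big).\tag{2}$$

One may always put the non-descendants of $z$ in $Z_1(z)$ and list the remaining states as singletons, by increasing distance from $z$. This *singleton family* has $h(n)\le\max_z|Z^{(n)}(z)|$. Under $(A,D)$-expansion, (1) thus gives $\operatorname{Var}(nV_n)=O(n^D)$.

### 2.2 Main results

Our first result shows that the exponent in (1) and (2) is nearly attained.

**Theorem 1.** *Fix $D\in(1,2]$. There are constants $A,C,t_0>0$, depending only on $D$, such that for every $t\in(0,t_0)$ there is a directed game with Bernoulli$(2/3)$ payoffs and the following properties.*

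1. *It is weakly transitive and oriented, its in-degrees and out-degrees are at most $C$, and it has $(A,D)$-expansion.*
2. *Its singleton family is $\delta$-adapted for all $\delta\in(0,1/2)$, and $h(n)\le nt^{1-D}$ for all $n\ge t^{-(D+1)}$.*
3. *For all $n\ge t^{-(D+1)}$ and all $v\in\mathbb R$,*
$$\mathbb P(|V_n-v|\ge t)\ \ge\ \exp\big(-nt^{D+1}\log^C(1/t)\big)\ \ge\ \exp\Big(-\frac{t^2n^2}{h(n)}\log^C(1/t)\Big).$$

**Remark 1.** Comparing property 3 with (1) gives $h(n)/n\ge t^{1-D}/(3\log^C(1/t))$ for large $n$. Now apply (2) with $t/2$ and let $n\to\infty$. It follows that the exponent in (2) cannot be multiplied by $c(h(n)/n)^\varepsilon$ for any $c,\varepsilon>0$ depending only on the bounds on degrees and expansion, whatever the constant $K$. In particular, $h(n)$ cannot be replaced by a multiple of $n$ that depends only on these bounds.

The next result uses neither partitions nor transitivity. It shows that the exponent $nt^{D+1}$ in Theorem 1 is optimal up to the logarithmic factor.

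**Theorem 2.** *Fix $A,D\ge1$. In every directed game with $(A,D)$-expansion, for all $n\ge1$ and $t>0$,*
$$\mathbb P(|V_n-\mathbb E[V_n]|\ge t)\le4\exp\Big(-\frac{nt^{D+1}}{80\cdot10^DA}\Big).$$

Together, the two bounds identify the worst-case fluctuation exponent.

**Theorem 3.** *Fix $D\in(1,2]$ and a sufficiently large $A$. There is a constant $C$ such that, for all large $n$,*
$$\frac{n^{2D/(D+1)}}{\log^Cn}\ \le\ \sup\operatorname{Var}(nV_n)\ \le\ Cn^{2D/(D+1)},$$
*where the supremum is over directed games with $(A,D)$-expansion. The lower bound is attained with Bernoulli$(2/3)$ payoffs and degrees at most $C$ in each of the following ways:*

1. *for every large $n$, by a weakly transitive oriented game depending on $n$;*
2. *for infinitely many $n$, by one game with one initial state, not required to be weakly transitive.*

**Outline of the proofs.** We want the value to depend on many more random variables than the token can visit. To this end, Player 1 announces the sum of $2^k$ independent bits. If Player 2 accepts, the announced amount is paid and all these bits are skipped in about $2^{k/D}$ stages. If Player 2 rejects, the procedure is repeated on each half of the bits. A player could exhaust the horizon by provoking rejections, so every rejection costs a small fine to the player who was wrong.

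Two difficulties remain. First, the fines must be much smaller than 1, while payoffs are integers. We obtain them from delays: the long-run payoff per stage is set slightly above $1/2$, so time spent at rate $1/2$ has a small cost. Second, the vertices that implement the procedure carry random payoffs too. We neutralize these by an error-correcting structure that respects the expansion bound.

Recursive challenges are familiar from refereed games [8]. The hierarchy of defects in Section 4.3 follows the sparsity method of Gács [9]; see also [7]. The idea that, at high degree, each player obtains their preferred payoff outside a sparse set of defects is used for trees in [2]. Theorem 2 combines reverse hypercontractivity [12] with a counting argument of the kind used for greedy lattice animals [5].

**Perspectives.** For $D>2$, our results place the largest variance between $n^{4/3-o(1)}$ and $O(n^{2D/(D+1)})$, and we do not know the correct exponent. Also, the constant $M$ of weak transitivity is unbounded over our examples. We leave open whether one fixed weakly transitive game can have superlinear variance.

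**Plan of the paper.** Section 3 collects three standard tools. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6, respectively.

## 3 Classical results

For a positive random variable $F$ and $a\ne0$, write $\|F\|_a=(\mathbb E[F^a])^{1/a}$. We use the following case of reverse hypercontractivity.

**Lemma 1** (Corollary 1.11 in [12]). *Let $X$ be a finite vector of independent random variables, each taking finitely many values. Fix $a\in(0,1)$, and obtain $X'$ by resampling each coordinate independently with probability $2a/(1+a)$. Then, for every positive function $f$,*
$$\|f(X)\|_a\le\big\|\mathbb E[f(X')\mid X]\big\|_{-a}.$$

We also need a case of the Lovász local lemma, and the invariance principle for triangular arrays.

**Lemma 2** (Lemma 5.1.1 in [1]). *Consider $g$ events of probability at most $1/32$, each mutually independent of all the others except at most four. With probability at least $2^{-g}$, none of them occurs.*

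**Lemma 3** ([13]). *For each $k$, consider $N_k$ i.i.d. random variables, bounded in absolute value by a number tending to $0$ as $k\to\infty$. Suppose that the mean of their sum tends to $\beta$ and its variance tends to $\sigma^2>0$. Then their interpolated partial sums converge in law in $C[0,1]$ to a Brownian motion with drift $\beta$ and variance $\sigma^2$.*

## 4 Games with large fluctuations: proof of Theorem 1

Fix $D\in(1,2]$. In this section, $k$ is a large integer and implicit constants depend only on $D$. Fix a power $\tau$ of $5$ with $\tau\ge5^5$ and $\tau^{D-1}\ge16$, and set
$$m=\lceil2\log_2k\rceil,\qquad L=10\tau^m,\qquad\gamma=\frac1{4k+4},\qquad\lambda=\frac L\gamma,$$
$$R_j=\lceil21L\,2^{j/D}\rceil,\qquad a_j=1-2\gamma(j+1),\qquad T=\lambda R_k.$$
Thus $L$ and $\lambda$ are $k^{O(1)}$, while $a_{-1}=1$ and $a_k=1/2$.

### 4.1 A game with prescribed weights

We first define an auxiliary acyclic graph, the *scheme*, whose edges we call *arcs*. An *ordinary* arc has a deterministic weight in $\gamma\mathbb Z\cap[-1,1]$. The other arcs are *coins* and *connectors*. For now, each coin has an arbitrary integer weight $\zeta$ with $|\zeta|\le20L$, known to both players. The scheme depends on integers $c_0,\dots,c_k$ with $|c_j|\le R_j+1$ and on a weight $w_*$, all chosen in Section 4.4.

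Set $s_0=1$ and $s_j=2R_j$ for $j\ge1$. A *box of level $j\in\{0,\dots,k\}$* has a source and a sink. Its *frame* has vertices $u_s,v_s,x_s,y_s$ for $0\le s\le s_j$, and the following ordinary arcs:

- two paths of $R_j$ arcs of weight 0, called *corridors*, one from the source to $u_0$ and one from $x_0$ to the sink;
- for $s\ge1$, arcs $u_{s-1}\to u_s$, $x_s\to x_{s-1}$ and $y_s\to y_{s-1}$, of respective weights $a_j$, $0$ and $-a_{j-1}$;
- arcs $u_s\to v_s$ and $v_s\to x_s$ for $s\ge0$, and $v_s\to y_s$ for $s\ge1$, all of weight 0;
- a path of $2R_j$ arcs starting at $y_0$, of total weight $\gamma-a_{j-1}c_j$.

If $j=0$, the end of the last path is joined to $x_0$ by a coin. If $j\ge1$, it is joined to $x_0$ by two boxes of level $j-1$ in series, the *children* of the box. A directed path uses at most $9R_j$ arcs of the frame.

Let Player 1 choose the arc at each $u_s$, and Player 2 at each $v_s$. Moving to $v_s$ is called *claiming $s$*. Player 2 then *accepts* by moving to $x_s$, or *rejects* by moving to $y_s$.

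The *content* of the box is defined recursively as $Y=\min(s_j,\max(0,X))$. Here $X=\zeta-c_0$ if $j=0$, and otherwise $X=Y'+Y''-c_j$, where $Y',Y''$ are the contents of the children.

**Lemma 4.** *Consider a box of level $j$, and let $b$ count the rejections at all levels during a play. Player 1 can ensure a total weight of at least $a_jY+\gamma b$, and Player 2 can ensure at most $a_jY-\gamma b$. If the play is interrupted inside the box, the same strategies ensure at least $\gamma b-O(R_j)$ and at most $-\gamma b+O(R_j)$, respectively.*

*Proof.* We use induction on $j$. An accepted claim $s$ gives weight $a_js$. After a rejection, the frame contributes $-\gamma(2s-1)-a_{j-1}c_j$. By the induction hypothesis, or directly when $j=0$, Player 1 can then ensure at least
$$a_{j-1}X-\gamma(2s-1)+\gamma(b-1),$$
and Player 2 can ensure at most
$$a_{j-1}X-\gamma(2s-1)-\gamma(b-1).$$

Player 1 claims $s=Y$. A rejection is possible only if $Y\ge1$, and then $X\ge Y$. The first expression is therefore at least $a_jY+\gamma b$.

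Player 2 accepts exactly when $s\le Y$. If $s\ge Y+1$, then $Y<s_j$ and hence $X\le Y$. The second expression is therefore at most $a_jY-\gamma b$.

An interrupted play leaves at most one unfinished box of each level $i\le j$. Its frame, its own rejection, its coin if it has one, and the contents of its finished children account for $O(R_i)$. Finally, $\sum_{i\le j}R_i=O(R_j)$. ∎

A *period* starts at a vertex called the *fork*, from which two routes leave. One is an arc of weight $w_*$ followed by a box of level $k$. The other, the *bypass*, is a path of $20R_k$ arcs of weight $-1$. The two routes end at a common vertex, which is joined by a connector to the fork of the next period. The scheme is a bi-infinite sequence of identical periods.

The bypass is needed because weak transitivity will be obtained by exchanging the roles of the players after each period. It allows them to skip the boxes met with the wrong roles.

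**Lemma 5.** *A period has $O(R_k^D)$ arcs. Every undirected ball of radius $r\ge1$ in the scheme meets $O(r^D)$ arcs.*

*Proof.* Since $D>1$, a box of level $j$ has $\sum_{i\le j}2^{j-i}O(R_i)=O(L2^j)=O(R_j^D)$ arcs. This proves the first statement. If $r\ge R_k$, the ball meets $O(r/R_k)$ periods, and hence $O(rR_k^{D-1})=O(r^D)$ arcs.

Suppose that $r<R_k$. Call a bypass or a corridor *long* if it has more than $r$ arcs, and remove the interiors of all long paths. Each remaining component touches at most four long paths. Either it has bounded size, or it consists of a frame without its corridors, possibly together with a coin or with two children of a level $i$ such that $R_i\le r$.

A path of length $r$ cannot cross a long path, so the ball meets at most two components and $O(1)$ long paths. Balls grow linearly within a frame, and a frame is attached to the rest of the scheme at $O(1)$ vertices. Thus the long paths and the frames contribute $O(r)$ arcs, while the children contribute $O(R_i^D)=O(r^D)$. ∎

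### 4.2 The directed graph

We turn the scheme into a graph $\Gamma_k$ in three steps.

**Positions.** Consider an arc of weight $w$, where coins and connectors are treated as having $w=0$. Let $i$ be the unique integer in $[2/\gamma,4/\gamma)$ such that $w+i\gamma$ is an even integer. Then $w+i\gamma\in\{2,4\}$. Subdivide the arc into $iL$ steps, with *positions* numbered $0,\dots,iL$. For each vertex $v_s$ with $s\ge1$, merge the positions numbered 1 on its two outgoing arcs, so that the branching occurs one step later. The *phase* of a position is its number modulo $L$.

**The skeleton.** A *register* consists of $4m$ bits, indexed by the pairs $(j,e)$ with $0\le j<m$ and $1\le e\le4$. The bit $(j,e)$ has *rank* $j$. It is *open* at the positions whose number is congruent to $e\tau^j$ modulo $10\tau^j$. Since $\tau$ is a power of 5, the following hold:

- at most one bit is open at each position;
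- two bits of each rank are open only at odd positions, and the other two only at even positions;
- among $\tau^j$ consecutive phases, at most one opens a bit of rank at least $j$.

A *node* is a pair made of a position and a register. The *skeleton* has an edge from one node to another if their positions are consecutive and their registers agree, except possibly in the bit that is open at the second position. We write $d$ for the undirected distance in the skeleton.

**Stations.** Replace each node by a *station*, which consists of $q$ disjoint directed paths with the same number of vertices, called its *length*. The constant $q=q(D)$ is fixed in Lemma 7. For each edge of the skeleton, join all last vertices of the first station to all first vertices of the second.

Stations have length 3, with the following exceptions. On each arc, positions 3 and 4 have lengths 5 and 1, respectively. If $w+i\gamma=4$, so do positions 5 and 6.

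Coins and connectors are modified further. Their positions in $(3L,4L]$ form a *funnel*. In it, we keep only the stations whose register vanishes on every bit that has been open since the start of the funnel. A single station remains at position $4L$, and we replace it by one path, the *bottleneck*. The bottleneck has 3 vertices on a coin and $\nu$ vertices on a connector, where $\nu=O(R_k)$ is a positive even integer chosen later. Distances $d$ are still measured in the full skeleton.

This defines $\Gamma_k$. The payoffs are Bernoulli$(2/3)$, and $z_0$ is the last vertex of the bottleneck of a connector.

**Lemma 6.** *Balls of radius $r\ge1$ in the skeleton have $O(r^D)$ nodes. For fixed $q$, the graph $\Gamma_k$ has degrees $O(1)$ and $(O(1),D)$-expansion, and it is oriented and weakly transitive. Moreover, $\max_z|Z^{(n)}(z)|=O(nT^{D-1})$ for $n\ge T$.*

*Proof.* Each arc has between $2\lambda$ and $4\lambda$ steps. By Lemma 5, a ball of radius $r$ meets $O(r)$ positions if $r\le\lambda$, and $O(\lambda(r/\lambda)^D)$ positions otherwise. Let $j$ be minimal with $\tau^j\ge2r$. At most $4j+1$ bits vary in the ball, so it contains at most $2\cdot16^j=O(r^{D-1})$ registers. It also contains at most $16^m\le\lambda^{D-1}$ registers. This proves the first statement. In the same way, a period contains $O(T^D)$ vertices of $\Gamma_k$.

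The degree bound is clear, and every vertex has an out-neighbor. Crossing a period takes at least $T$ stages, which gives the last statement. It also shows that the bottlenecks of connectors contribute $O(r)$ vertices to $Z^{(r)}(z)$. All other stations have at most $5q$ vertices, so the expansion bound follows.

Numbering the vertices period by period, in a fixed topological order, shows that $\Gamma_k$ is oriented.

Finally, crossing an arc takes $3iL$ stages, which is even, except that a connector takes $3iL-3+\nu$ stages, which is odd. From any state, every play visits two consecutive translates of $z_0$ within a bounded time. These visits are an odd number of stages apart, so one of them occurs at an even stage. Hence $\Gamma_k$ is weakly transitive. ∎

Stations have odd length, apart from the bottlenecks of connectors, so the players enter them alternately. We say that the play is in *direct mode* when Player 1 enters the odd positions, and in *reversed mode* otherwise. The play starts in direct mode, and the mode changes exactly at the bottlenecks of connectors. In direct mode, Player 1 chooses the arc at the fork and at each $u_s$, while Player 2 chooses at each $v_s$. In reversed mode, these roles are exchanged.

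The *nominal payoff* of a station is its length if Player 1 enters it, and 0 if Player 2 does. Its *excess* is the payoff actually collected in it minus the nominal payoff. Set
$$\theta=\frac12+\frac{\gamma}{3L},$$
and define the *net payoff* of a sequence of stages by subtracting $\theta$ for each stage.

The nominal payoffs at positions $1,\dots,iL$ of an ordinary arc or a coin add up to $3iL/2\pm(w+i\gamma)$, with the plus sign in direct mode. Since $3iL\theta=3iL/2+i\gamma$, the nominal net payoff of the arc equals
$$w\ \text{ in direct mode},\qquad-w-2i\gamma\ \text{ in reversed mode}.\tag{3}$$
The second quantity is always at least $-9$, and it equals $-5$ when $w=-1$.

### 4.3 Neutralizing the noise

A node is *defective* if its station has no path with all payoffs 1, or no path with all payoffs 0. By convention, bottlenecks and deleted stations are not defective. Nodes are defective independently, each with probability at most $2(1-3^{-5})^q$.

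Let $B_0$ be the set of defective nodes, and define
$$B_{j+1}=\{\omega\in B_j:\ \tau^j/2\le d(\omega,\omega')\le200\tau^j\text{ for some }\omega'\in B_j\}.$$
An arc is *clean* if none of its nodes lies in $B_m$.

**Lemma 7.** *One can choose $q=q(D)$ so that $\mathbb P(\omega\in B_m)\le e^{-k^2}$ for every node $\omega$.*

*Proof.* The event $\{\omega\in B_j\}$ is determined by the stations within distance $200(\tau^j-1)/(\tau-1)<\tau^j/4$ of $\omega$. Two such events are therefore independent when their nodes are at distance at least $\tau^j/2$.

By Lemma 6, there is $\Lambda=\Lambda(D)\ge1$ such that balls of radius $200\tau^j$ have at most $\Lambda^{j+1}$ nodes. Hence $\pi_j=\sup_\omega\mathbb P(\omega\in B_j)$ satisfies $\pi_{j+1}\le\Lambda^{j+1}\pi_j^2$. Choose $q$ so that $\pi_0\le\Lambda^{-2}e^{-1}$. By induction, $\pi_j\le\Lambda^{-j-2}e^{-2^j}$, and $2^m\ge k^2$. ∎

For $j<m$, the nodes of $B_j\setminus B_{j+1}$ are the *defects of rank $j$*. Any two of them are at distance less than $\tau^j/2$ or more than $200\tau^j$. They therefore split into *clusters* of diameter less than $\tau^j/2$, at mutual distance more than $200\tau^j$. Shortest paths from a fixed node of a cluster to its other nodes use steps into at most $\tau^j$ consecutive phases. Hence at most one bit of rank $j$ is non-constant on the cluster.

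A node is *$j$-safe* if there is no defect of rank $j$ within distance $10\tau^j$ of it. It is *safe* if it is $j$-safe for all $j<m$. We call a player *careful* if they obey two rules.

- Suppose that they move to a position where a bit of rank $j$ is open, from a node within distance $10\tau^j$ of a cluster of rank $j$. If the bit is constant on this cluster, they give it the opposite value.
- On entering a non-defective station, Player 1 takes a path with all payoffs 1, and Player 2 takes a path with all payoffs 0.

The cluster in the first rule is unique. Neither rule restricts the choice of arcs in the scheme.

**Lemma 8.** *Suppose that a player is careful from a safe node onward. As long as the token meets neither a funnel nor $B_m$, it visits no defective node. Thus every excess is nonnegative if this player is Player 1, and nonpositive if it is Player 2.*

*Proof.* Suppose that the token reaches a defect $\omega$ of rank $j$. Since the starting node is safe, more than $10\tau^j$ steps have been made, all in the same mode. The careful player controls two bits of rank $j$, and one of them is constant on the cluster of $\omega$. This bit was last open during the last $10\tau^j$ steps, in a move from a node within distance $10\tau^j$ of $\omega$. It then received the value opposite to its value at $\omega$, a contradiction.

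The careful player's own stations therefore have excess 0. The excess of a station entered by the opponent always has the stated sign. ∎

**Lemma 9.** *Consider two directed paths of the skeleton along the same $L$ consecutive positions of an arc. One of these positions has the following property: for every $j<m$, both paths are at $j$-safe nodes at this position and at the $10\tau^j$ preceding ones, which also lie in the given range.*

*Proof.* Let $I$ be an interval of $100\tau^j$ positions. Suppose that one path has two nodes in $I$ that are not $j$-safe. The corresponding defects are within distance $120\tau^j$, so they belong to the same cluster. The two nodes are then at distance less than $20.5\tau^j$. Since each edge changes the phase by one and $|I|\le L/2$, the same bound holds for the difference of their positions.

Thus the positions of $I$ where a given path is not $j$-safe lie in an interval of at most $21\tau^j$ positions. Removing two such intervals leaves an interval of at least $19\tau^j$ positions on which both paths are $j$-safe.

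Start with $j=m-1$, and repeat the argument on the last $100\tau^{j-1}$ positions of the interval just found. For $j=0$, take its last position. The conclusion follows because $19\tau^j-100\tau^{j-1}\ge10\tau^j$. ∎

Defects cannot be avoided near a bottleneck. The next lemma shows that their effect is a single integer, which both players can guarantee.

Consider a coin or a connector, entered in a given mode, with no node of $B_m$ at its positions in $(L,5L]$. For a node $\omega$ at a position in $(L,3L]$, consider the game that starts at the end of its station and stops at the end of the first safe station at a position in $(4L,5L]$. By Lemma 9, every play stops. Let $U(\omega)$ be the value of this finite game, where the payoff is the total excess.

**Lemma 10.** *The integer $U(\omega)$ is the same for all safe nodes $\omega$ at positions in $(L,2L]$.*

*Proof.* Given two such nodes $\omega$ and $\omega'$, we build two plays. In the play from $\omega$, Player 1 plays optimally and Player 2 is careful. In the play from $\omega'$, Player 2 plays optimally and Player 1 is careful. By Lemma 8, up to position $3L$, the function $U$ is nondecreasing along the first play and nonincreasing along the second.

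Run both plays to position $2L$, and then advance them together. At each step, the moving player is optimal in one play and careful in the other. Whenever the rules leave the open bit free, let the careful move copy the bit chosen by the optimal move.

Apply Lemma 9 to the resulting paths on $(2L,3L]$. At the position it provides, each bit of each rank $j$ was last set in a move from a $j$-safe node, in both plays. It was therefore copied. Hence the plays meet at a node $\omega''$, and $U(\omega)\le U(\omega'')\le U(\omega')$. Exchanging $\omega$ and $\omega'$ finishes the proof. ∎

Denote this integer by $\zeta$. If $B_m$ has a node at a position in $(L,5L]$, let $\zeta$ be the excess of the bottleneck instead.

In both cases, $\zeta$ is the excess of the bottleneck plus an integer that does not depend on the payoffs of the bottleneck, since every play crosses it. Moreover, safety and membership in $B_m$ are determined within distance $10\tau^{m-1}+\tau^m/4<L/2$. Thus $\zeta$ depends only on payoffs in the interior of its own arc. These variables are therefore independent for different arcs, and their laws do not depend on $c_0,\dots,c_k$ or $w_*$.

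The *effective weight* of an arc, in a given mode, is its nominal net payoff, to which we add $\zeta$ for a coin or a connector. By (3), in direct mode, an ordinary arc has effective weight $w$ and a coin has effective weight $\zeta$, with $|\zeta|\le20L$.

**Lemma 11.** *Suppose that all arcs that can be met within $n$ stages from $z_0$ are clean. While making any desired choices of arcs, Player 1 can ensure that each arc fully crossed during these stages gives a net payoff at least its effective weight. Player 2 can ensure the opposite inequalities.*

*Proof.* The player moves arbitrarily until a safe node is reached, which happens within $L$ steps by Lemma 9, and then plays carefully. On each coin or connector, Lemma 9 provides a safe node at a position in $(L,2L]$. From the first such node, the player plays optimally in the game defining $U$. That game ends at a safe node beyond the funnel, where careful play resumes. Lemmas 8 and 10 give the result. ∎

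### 4.4 The lower bound

We now choose the remaining parameters.

For a coin in direct mode, $\zeta$ is the sum of a $\mathrm{Bin}(3,2/3)$ variable and an independent integer. All its atoms therefore have mass at most $4/9$. Choose an integer $c_0$ such that
$$p:=\mathbb P(\zeta>c_0)\in[1/4,3/4].$$
Set $\mu_0=0$ and, for $j\ge1$,
$$\mu_j=\lfloor2^jp\rfloor-R_j,\qquad c_j=\mu_j-2\mu_{j-1}.$$
Then $|c_j|\le R_j+1$ for all $j$, as required.

For a box of level $j$ in direct mode, let $S\sim\mathrm{Bin}(2^j,p)$ count its coins with $\zeta>c_0$. Call the box *typical* if $0\le S-\mu_j\le s_j$. Boxes of level 0 are always typical. Since $D\le2$, Hoeffding's inequality shows that any other box is atypical with probability at most
$$2\exp\big(-2(R_j-1)^2/2^j\big)\le e^{-k^2}.\tag{4}$$
If a box and all the boxes inside it are typical, then its content is $Y=S-\mu_j$, by induction.

Group the periods after $z_0$ into consecutive pairs, called *cycles*. The first period of a cycle is entered in direct mode, and the second in reversed mode. Let $\eta$ and $\eta'$ be the effective weights of the two connectors, and let $S$ be the count for the box of level $k$ in the first period. The *score* of the cycle is
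$$\xi=w_*+\frac{S-\mu_k}2-100R_k+\eta+\eta'.$$
The scores $\xi_1,\xi_2,\dots$ of successive cycles are i.i.d.

Each of $\eta,\eta'$ has the form $\mathrm{Bin}(\nu,2/3)-\theta\nu$, plus an independent term that is bounded by $O(L)$ and whose law does not depend on the even integer $\nu$. For $w_*=0$ and $\nu=2$, the mean $\mathbb E[\xi]$ is negative and of order $R_k$. Increasing $\nu$ by 2 increases this mean by $4(2/3-\theta)\in(1/2,1)$. We can therefore choose an even $\nu=O(R_k)$ that brings it into $[0,1)$, and then $w_*\in\gamma\mathbb Z\cap[-1,0]$ so that
$$|\mathbb E[\xi]|\le\gamma,\qquad|\xi|=O(2^k),\qquad\operatorname{Var}(\xi)=\Big(\frac{p(1-p)}4+o(1)\Big)2^k.\tag{5}$$
The last two estimates use $R_k+L^2=o(2^k)$, which holds because $D>1$.

**Proposition 1.** *There are a decreasing sequence $(t_k)$ and an increasing sequence of integers $(n_k)$ such that $t_k/t_{k+1}$ and $n_{k+1}/n_k$ are bounded and, for large $k$,*
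$$t_k\le2^{-k/D},\qquad n_kt_k\ge2^k,\qquad k^{-O(1)}\le n_kt_k^{D+1}\le1,\qquad t_kT=o(1).$$
*Moreover, in $\Gamma_k$, for all $n\ge n_k$,*
$$\min\big\{\mathbb P(V_n\ge\theta+t_k),\ \mathbb P(V_n\le\theta-t_k)\big\}\ge\exp\big(-O(n/n_k)\big).$$

*Proof.* Consider a play of $n$ stages with $J$ completed cycles and $b$ rejections. Each cycle lasts at least $T$ stages. A cycle without rejections lasts $O(T)$ stages, and each rejection adds at most two frames or a coin, hence $O(T)$ stages. So there is an integer $\kappa=\kappa(D)\ge1$ such that
$$J\le\frac nT\qquad\text{and}\qquad J+b\ge\frac n{\kappa T}-2.\tag{6}$$
Set
$$N=\frac{2^k}{\gamma^2},\qquad n_k=\kappa NT,\qquad t_k=\frac\gamma{2\kappa T}.$$
The stated properties of these sequences follow from the definitions, since $2^{k/D}\le T\le k^{O(1)}2^{k/D}$.

*Strategies.* Split the cycles into consecutive *groups* of $N$. During $n\ge n_k$ stages, the token does not go beyond the first $g=\lceil(n/T+1)/N\rceil=O(n/n_k)$ groups. Let $\mathcal E_i$ be the event that some arc of group $i$, or the connector just before it, is not clean, or that some direct-mode box of the group is atypical. Suppose that none of $\mathcal E_1,\dots,\mathcal E_g$ occurs, so that Lemma 11 applies.

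In a direct period, Player 1 enters the box and follows Lemma 4. In a reversed period, Player 1 accepts the claim if Player 2 enters the box. By (3), the route to the connector then has effective weight at least $-9(9R_k+1)\ge-100R_k$, while the bypass has effective weight exactly $-100R_k$. Hence each completed cycle gives a net payoff of at least its score plus $\gamma$ per rejection.

In a direct period, Player 2 follows Lemma 4 if the box is entered. If Player 1 takes the bypass instead, its effective weight is $-20R_k\le w_*+Y/2$. In a reversed period, Player 2 takes the bypass. Hence each completed cycle gives a net payoff of at most its score minus $\gamma$ per rejection.

A connector, or a partly crossed arc, lasts $O(\lambda+\nu)=O(R_k)$ stages. Applying the last part of Lemma 4 to the unfinished cycle, we see that the two strategies ensure, respectively,
$$\sum_{i=1}^n(G_{z_i}-\theta)\ge\sum_{i=1}^J\xi_i+\gamma b-O(R_k),\tag{7}$$
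$$\sum_{i=1}^n(G_{z_i}-\theta)\le\sum_{i=1}^J\xi_i-\gamma b+O(R_k).\tag{8}$$

*A favorable event.* Let $\mathcal F_i$ be the event that the scores of group $i$ add up to at least $\gamma N$ and that, for every $\ell\le N$, its first $\ell$ scores add up to at least $\gamma(\ell-N/4)$. Suppose that, in addition, all of $\mathcal F_1,\dots,\mathcal F_g$ occur. Then $\sum_{i\le J}\xi_i\ge\gamma(J-N/4)$ for every $J\le gN$. By (6) and (7), Player 1 ensures a net payoff of at least
$$\gamma(J+b)-\frac{\gamma N}4-O(R_k)\ \ge\ \frac{\gamma n}{\kappa T}-\frac{\gamma N}4-O(R_k)\ \ge\ nt_k,$$
because $n/(\kappa T)\ge N$ and $R_k=o(\gamma N)$. Thus $V_n\ge\theta+t_k$.

*Its probability.* Note that $(\gamma N)^2=2^kN$. By (5), every subsequence of values of $k$ has a further subsequence along which Lemma 3 applies to the variables $\xi_i/(\gamma N)$, with $|\beta|\le1$ and $\sigma^2\in[3/64,1/16]$. The limiting process gives positive probability to the open set of functions $f$ such that $f(1)>1$ and $f(s)>s-1/4$ on $[0,1]$. Hence there is $c>0$ such that $\mathbb P(\mathcal F_i)\ge c$ for all large $k$.

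By Lemma 7, (4) and a union bound, $\mathbb P(\mathcal E_i)=O(NT^De^{-k^2})=o(1)$. The event $\mathcal F_i$ depends only on the payoffs of group $i$. The event $\mathcal E_i$ depends only on those of groups $i-1$, $i$ and $i+1$, where group 0 precedes the first fork.

Conditionally on $\mathcal F_1\cap\dots\cap\mathcal F_g$, the groups remain independent, and each $\mathcal E_i$ has probability at most $c^{-3}\mathbb P(\mathcal E_i)\le1/32$. Lemma 2 gives
$$\mathbb P(V_n\ge\theta+t_k)\ge(c/2)^g=\exp\big(-O(n/n_k)\big).$$
The same argument, applied to the variables $-\xi_i$ and using (8), bounds the other tail. ∎

*Proof of Theorem 1.* Take the largest $k$ with $t_k\ge t$, and consider $\Gamma_k$. Then $t_k=O(t)$, $k=O(\log(1/t))$ and $n_k\le t^{-(D+1)}$.

Property 1 is part of Lemma 6. The same lemma shows that, for $n\ge n_k$, the singleton family satisfies
$$h(n)\le\max_z|Z^{(n)}(z)|=O(nT^{D-1}).$$
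Since $tT=o(1)$, this is at most $nt^{1-D}$ when $t$ is small. For a fixed game, these bounds are linear in $n$, so the choice $\varepsilon_n=n^{-\delta}$ shows that the family is $\delta$-adapted for every $\delta<1/2$. This proves property 2.

For every $v\in\mathbb R$, one of the two events in Proposition 1 implies $|V_n-v|\ge t$. Since $1/n_k\le k^{O(1)}t^{D+1}$, the first inequality of property 3 follows. The second follows from property 2. ∎

## 5 Games with polynomial expansion: proof of Theorem 2

We may assume that $t\le1$. Set $a=t^D/(8e^2\,10^DA)$, and mark each vertex independently with probability $2a/(1+a)\le2a$. Let $H$ be the largest number of marked vertices among $z_1,\dots,z_n$, over all directed paths from $z_0$.

**Lemma 12.** *We have $\mathbb E[e^H]\le2e^{tn/4}$.*

*Proof.* Fix an integer $j\ge tn/4$, and set $\rho=\lceil4/t\rceil\le5/t$. If $H\ge j$, there are $j$ distinct marked vertices, visited successively after $r_1,\dots,r_j\ge1$ further steps, with $\sum_ir_i\le n$. The positive integers $m_i=\lceil r_i/\rho\rceil$ add up to at most $2j$, and there are at most $4^j$ such sequences.

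Given $(m_i)$, the number of choices for the vertices is at most $\prod_iA(m_i\rho)^D$. By the inequality of arithmetic and geometric means, this is at most $(A(2\rho)^D)^j$. Therefore
$$\mathbb P(H\ge j)\le\big(8aA(10/t)^D\big)^j=e^{-2j}.$$
It follows that $\mathbb E[e^H]\le e^{tn/4}+\sum_{j\ge1}e^{-j}\le2e^{tn/4}$. ∎

*Proof of Theorem 2.* Suppose first that the payoffs take finitely many values. Set $W=nV_n$, and let $W'$ be the same quantity after the payoffs of the marked vertices are resampled. The total payoff of every play changes by at most $H$, so $W'\le W+H$. Since $H$ is independent of the payoffs, Lemma 1 gives
$$\|e^W\|_a\le\mathbb E[e^H]\,\|e^W\|_{-a}.$$
By Lemma 12, this implies
$$\mathbb E\big[e^{a(W-\mathbb E[W])}\big]\ \mathbb E\big[e^{-a(W-\mathbb E[W])}\big]\le2e^{atn/4}.$$
Rounding the payoffs to finer and finer grids extends this inequality to every law on $[0,1]$.

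Both factors on the left are at least 1 by Jensen's inequality, so each is at most $2e^{atn/4}$. Markov's inequality now yields
$$\mathbb P(|W-\mathbb E[W]|\ge tn)\le4e^{-3atn/4}.$$
This proves the theorem, since $32e^2/3<80$. ∎

## 6 The largest variance: proof of Theorem 3

*Proof.* Integrating the bound of Theorem 2 against $2t\,dt$ gives $\operatorname{Var}(V_n)=O(n^{-2/(D+1)})$, which is the upper bound.

For the first lower bound, take the largest $k$ with $n_k\le n$. Then $n=O(n_k)$ and $k=O(\log n)$. In $\Gamma_k$, both events of Proposition 1 have probability at least some constant $c>0$. Hence
$$\operatorname{Var}(nV_n)\ge cn^2t_k^2\ge k^{-O(1)}n^{2D/(D+1)}.\tag{9}$$

For the second, we choose $k_1<k_2<\dots$ inductively. Let $P_i$ be the finite part of $\Gamma_{k_i}$ formed by the paths from $z_0$ to a later translate of $z_0$. We take this translate an even number of periods away, and so far that crossing $P_i$ requires more than $n_{k_i}$ stages. Every crossing then takes an even number of stages. We also require $k_i\ge|P_1|+\dots+|P_{i-1}|$.

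Identify the last vertex of each $P_i$ with the first vertex of $P_{i+1}$, and start the game at the first vertex of $P_1$. The degrees remain uniformly bounded.

To check the expansion, let $P_j$ be the last part met by a set $Z^{(r)}(z)$. The parts $P_{j-1}$ and $P_j$ contribute $O(r^D)$ vertices by Lemma 6. If $z$ lies before $P_{j-1}$, then $P_{j-1}$ can be crossed within $r$ stages. In that case $r>n_{k_{j-1}}\ge k_{j-1}$, so all earlier parts together have at most $r$ vertices. The graph therefore has $(A,D)$-expansion for $A$ large enough.

Finally, set $n=n_{k_i}$. Every play reaches the first vertex of $P_i$ at an even stage not exceeding $k_i$. Changing the horizon by $\ell$ changes the total value by at most $\ell$. Hence $nV_n$ differs by at most $2k_i$ from the total value of the $n$-stage game started at that vertex, which has the same law as in $\Gamma_{k_i}$. Since $k_i=o(nt_{k_i})$, Proposition 1 shows that both $V_n\ge\theta+t_{k_i}/2$ and $V_n\le\theta-t_{k_i}/2$ have probability bounded away from 0, where $\theta$ is the constant associated with $\Gamma_{k_i}$. Thus (9) holds along the sequence $(n_{k_i})$, with a smaller constant $c$. ∎
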